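\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathcal D}
\newcommand{\U}{\mathcal U}
\newcommand{\ip}{\int_{-\pi}^{\pi}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On information and filtering error rates for stochastic processes
with periodically correlated increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal is observed in continuous time in an uncorrelated noise, and both have
periodically correlated increments. We ask when the information per unit time is
given by the Shannon--Pinsker formula, and the total filtering error per unit time
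by Wiener's formula. For stationary processes the first formula has long been
conjectured in general. We assume that the increments have spectral densities and
that the covariance of the noise increments dominates that of a regular stationary
process, whose density $q$ is otherwise arbitrary. Let $\rho\ge0$ be even,
integrable and constant between consecutive integers. We prove that the formulas
hold for all such noises and all signals with mean spectral density at most
$\rho q$ at high frequencies if and only if $e^{-x^2\rho(x)}$ is a
Beurling--Malliavin majorant. This is the case whenever $\rho$ is nonincreasing in
$|x|$. When the condition fails, there are a real stationary signal and a regular
stationary noise for which the spectral integral is finite, while the information
is finite on every interval and grows faster than any prescribed function. A second
criterion treats a fixed regular stationary noise and all signals of finite
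weighted power.
\end{abstract}

\textbf{Keywords}: Periodically Correlated Increments, Information Rate, Mean
Square Error, Beurling--Malliavin Majorant

\vspace{2ex}
\textbf{AMS 2010 subject classifications.} Primary: 60G10, 60G25, 60G35,
Secondary: 94A17, 30D15, 47B35

\section*{Introduction}

The subject of this article is a signal $\xi(t)$, $t\in\R$, observed in an
uncorrelated noise $\eta(t)$, when the $d$th increments $X$ of $\xi$ and $Z$ of
$\eta$ are periodically correlated. We want to know whether spectral formulas,
which refer to an infinite record, describe what can be learned from a long finite
one.

For stationary processes the spectral theory of filtering is due to Wiener
\cite{Wiener}, and the information between Gaussian processes was expressed through
determinants by Gelfand and Yaglom \cite{GY}. If $X$ and $Z$ are independent real
stationary Gaussian processes with spectral densities $p$ and $q$, the expected
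answer is the Shannon--Pinsker formula
\begin{equation}\label{conj}
\lim_{L\to\infty}\frac1L\,\mathrm{Inf}\bigl(X_{[0,L]};(X+Z)_{[0,L]}\bigr)
=\frac1{4\pi}\int_{\R}\log\Bigl(1+\frac{p(x)}{q(x)}\Bigr)dx ,
\end{equation}
where $\mathrm{Inf}$ is the mutual information. Pinsker \cite{Pinsker} proved it
for rational densities and treated its discrete time counterpart; see also Solev
\cite{Solev} and Ihara \cite{Ihara}. Liu, Bustin, Han and Shamai \cite{LBHS} gave
an elementary proof for white noise. Han and Song \cite[formula (55)]{HanSong}
record the general case as a long-standing conjecture. For a deterministic noise it
can fail for a simple reason (Remark \ref{rem:det}), so the substantial question
concerns regular noises.

Periodically correlated processes go back to Gladyshev \cite{Gladyshev}. Luz and
Moklyachuk \cite{LM} studied filtering when the signal and the noise both have
periodically correlated increments, by passing to infinite dimensional stationary
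sequences. Their model is our starting point. It lies outside the rational theory:
already the increments of a Brownian noise have a density with infinitely many real
zeros.

We assume that the increments have spectral densities and that the covariance of
$Z$ dominates that of a stationary process with a density $q$ such that
$\int|\log q|/(1+x^2)\,dx<\infty$. We study the periodic version of \eqref{conj}
together with a formula for the total filtering error. Let $p$ be the spectral
density of $X$ averaged over a period, and suppose that $p\le\rho q$ at high
frequencies, where $\rho\ge0$ is even, integrable and constant between consecutive
integers. Our main result, Theorem \ref{main}, says that the two formulas hold for
all such pairs of processes if and only if
\begin{equation}\label{BM}
|\hat\phi(x)|\le e^{-x^2\rho(x)},\ x\in\R,\quad\text{for some compactly supported }
\phi\in L_2(\R),\ \phi\ne0 .
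\end{equation}
This is the condition of the multiplier problem of Beurling and Malliavin
\cite{BM}. In particular, \eqref{conj} is true for \emph{every} regular noise as
soon as $p/q$ has a monotone integrable majorant near infinity. If \eqref{BM}
fails, then \eqref{conj} fails for some regular noise, even though the information
is finite on every interval. Theorem \ref{power} gives another criterion, for a
fixed regular stationary noise and all signals of finite weighted power. Both
criteria concern classes of processes; we do not characterize individual pairs.

The positive results rest on a bound for the reproducing kernels of the noise that
is uniform in the length of the record (Lemma \ref{key}). Local asymptotics of such
kernels are known from M\'at\'e, Nevai and Totik \cite{MNT} and, in continuous time,
from Gubkin \cite{Gubkin}, but here all frequencies must be controlled at once.
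Combining a weak bound for the kernel with a one-sided limit is an idea found in
Simon \cite{Simon}. The rounding of a Riesz measure to a set of zeros, the Cauchy
integral test for weighted approximation, and the dual view of multipliers are
classical; see Koosis \cite{Koosis} and Dym and McKean \cite{DM}.

Section \ref{s1} introduces the processes and the two formulas. Section \ref{s2}
contains the kernel estimates and a general sufficient condition. The criterion in
terms of the signal-to-noise ratio is in Section \ref{s3}, and the criterion for a
known noise is in Section \ref{s4}. The longer proofs are collected in the Appendix.

\section{Periodically correlated increments and their covariance forms}\label{s1}

Fix $T>0$ and an integer $d\ge0$.

\begin{defn}[cf.\ Luz and Moklyachuk \cite{LM}]
A process $\xi$ has periodically correlated $d$th increments if
$X(t)=\sum_{l=0}^d(-1)^l\binom dl\xi(t-lT)$ is centered, mean square continuous, and
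$\mathsf EX(t+T)\overline{X(s+T)}=\mathsf EX(t)\overline{X(s)}$ for all $t,s$.
\end{defn}

Every such $X$ occurs for every $d$. Indeed, let $\chi$ be continuous, equal to $0$
for $t\le0$ and to $1$ for $t\ge1$. Then the locally finite sum
$\sum_{j\ge0}(\chi X)(t-jT)-\sum_{j\ge1}((1-\chi)X)(t+jT)$ has first increment $X$.
So it is enough to specify the increments $X$ of $\xi$ and $Z$ of $\eta$. As in
\cite{LM}, estimates are built from the observed increments $X+Z$.

Let $\D$ be the space of compactly supported functions in $L_2(\R)$. Put
\[
\hat\phi(x)=\int\phi(t)e^{ixt}dt,\qquad
\phi_\lambda(t)=\sum_j\phi(t+jT)e^{ij\lambda},\quad 0\le t<T .
\]

\begin{defn}
A Hermitian form $F$ on $\D$ is a periodic form with density $f$ if
\[
F(\phi)=\frac1{2\pi}\ip\langle f(\lambda)\phi_\lambda,\phi_\lambda\rangle\,d\lambda,
\]
where $f(\lambda)\ge0$ are operators in $L_2[0,T)$ with integrable trace.
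\end{defn}

We always assume that $F(\phi)=\mathsf E|\int\phi X\,dt|^2$ and
$G(\phi)=\mathsf E|\int\phi Z\,dt|^2$ are periodic forms, with densities $f$ and
$g$. Up to transposition and a common scalar factor, these are the densities of
\cite{LM}.

Take an orthonormal basis $e_m$ of $L_2[0,T)$ and define $a_m\in L_2(\R)$ by
$(a_m)_\lambda=f(\lambda)^{1/2}e_m$. Parseval's identity gives
\begin{equation}\label{pulse}
F(\phi)=\sum_m\sum_{j\in\Z}|\langle\phi,a_m(\cdot-jT)\rangle|^2,\qquad
\sum_m\|a_m\|^2<\infty .
\end{equation}
Conversely, every form \eqref{pulse} is a periodic form. The \emph{mean spectral
density} of $F$ is $p=(2\pi T)^{-1}\sum_m|\hat a_m|^2$. It is characterized by
\begin{equation}\label{mean}
\frac1T\int_0^TF(\phi(\cdot+s))\,ds=\int|\hat\phi|^2p\,dx .
\end{equation}

For an integrable $q\ge0$ write $[q](\phi)=\int|\hat\phi|^2q\,dx$. This is the form
of a stationary process. As a periodic form it has the density
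\begin{equation}\label{lift}
\psi\mapsto\frac{2\pi}T\sum_kq(x_k)|\hat\psi(x_k)|^2,\qquad
x_k=\frac{\lambda+2\pi k}T,\quad\psi\in L_2[0,T).
\end{equation}
We call $q$ \emph{regular} if it is integrable and
$\int|\log q|/(1+x^2)\,dx<\infty$. Our standing assumption on the noise is
\begin{equation}\label{dom}
G\ge[q]\quad\text{for a regular density }q .
\end{equation}
It holds, for example, if $Z$ is a regular stationary process plus an uncorrelated
periodically correlated interference. By \eqref{lift} it makes $g(\lambda)$ positive
definite for almost all $\lambda$.

Let $A$ be a nonnegative and $B$ a positive definite form on a finite dimensional
space $V$, and let $r$ be the operator of $A$ in the inner product $B$. Put
\[
I(A,B;V)=\log\det(1+r),\qquad S(A,B;V)=\Tr r .
\]
For a general $V$ take the supremum over finite dimensional subspaces. Both
quantities increase with $A$ and $V$, decrease with $B$, and satisfy
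$I\le S\le e^I-1$. They are finite exactly when $A$ is given by a trace class
operator $r$ on the $B$-completion of $V$, and then the same formulas hold. We shall
use the inequalities
\begin{gather}
I(A_1+A_2,B)\le I(A_1,B)+I(A_2,B),\qquad I(sA,B)\le sI(A,B)\quad(s\ge1),\label{sub}\\
I(A,B)\le I(A,H)+I(H-B,B)\quad(H\ge B).\label{chain}
\end{gather}
They follow from monotonicity of the determinant and concavity of the logarithm.
Since $s-\log(1+s)$ increases for $s\ge0$, interlacing of eigenvalues shows that for
$V'\subset V$, when all terms are finite,
\begin{equation}\label{inter}
I(A,B;V)-I(A,B;V')\le S(A,B;V)-S(A,B;V').
\end{equation}

Write $I_L$ and $S_L$ when $V=L_2[0,L]$. For independent Gaussian processes, the
mutual information between $X$ and $X+Z$ on $[0,L]$ is $I_L(F,G)$ in the circular
complex case and $I_L(F,G)/2$ in the real case \cite{GY}. Gaussianity is needed only
for this interpretation.

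For $\phi\in L_2[0,L]$, the mean square error of the best linear estimate of
$\int\phi X\,dt$ from $X(t)+Z(t)$, $t\le L$, is
\[
\Delta(\phi)=\inf\{F(\phi-\psi)+G(\psi):\ \psi\in\D,\ \psi=0\text{ on }(L,\infty)\}.
\]
The \emph{total filtering error} is $\mathcal E_L=S_L(\Delta,G)=\sum_j\Delta(\phi_j)$,
where $\phi_j$ is any complete $G$-orthonormal system in $L_2[0,L]$.

Let $r(\lambda)$ be the operator of $f(\lambda)$ in the inner product $g(\lambda)$.
The two formulas under study are
\begin{align}
\lim_{L\to\infty}\frac{I_L(F,G)}L&=J(F,G):=\frac1{2\pi T}\ip
I\bigl(f(\lambda),g(\lambda);L_2[0,T)\bigr)\,d\lambda,\label{P}\\
\lim_{L\to\infty}\frac{\mathcal E_L}L&=\frac1{2\pi T}\ip
\Tr\bigl[r(\lambda)(1+r(\lambda))^{-1}\bigr]\,d\lambda .\label{W}
\end{align}
If $F=[p]$ and $G=[q]$, then by \eqref{lift} the eigenvalues of $r(\lambda)$ are
$p(x_k)/q(x_k)$. The right-hand sides become $\frac1{2\pi}\int\log(1+p/q)\,dx$ and
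$\frac1{2\pi}\int p/(p+q)\,dx$, so \eqref{P} becomes \eqref{conj}.

\section{Estimates based on reproducing kernels of the noise}\label{s2}

Let $\D^M$ consist of those functions in $\D$ which on each period $[jT,(j+1)T)$ are
linear combinations of $e^{2\pi ikt/T}$, $|k|\le M$. Put
$V_N^M=\D^M\cap L_2[0,NT]$.

\begin{lema}\label{lower}
Let $F$ be a periodic form and let \eqref{dom} hold. Then the limits
$J_M=\lim_{N\to\infty}I(F,G;V_N^M)/(NT)$ exist and increase to $J(F,G)$. Moreover,
\begin{gather*}
\liminf_{L\to\infty}\frac{I_L(F,G)}L\ge J(F,G),\\
\liminf_{L\to\infty}\frac{S_L(F,G)}L\ge\frac1{2\pi T}\ip
S\bigl(f(\lambda),g(\lambda);L_2[0,T)\bigr)\,d\lambda .
\end{gather*}
\end{lema}

\begin{proof}
Let $f_M$, $g_M$ be the compressions of $f$, $g$ to the harmonics $|k|\le M$.
Keeping the terms $|k|\le M$ in \eqref{lift}, we get
$\det g_M(\lambda)\ge|c(\lambda)|^2\prod_{|k|\le M}q(x_k)$, where $c$ is entire and
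$c(0)\ne0$. So $\log\det g_M$ and $\log\det(f_M+g_M)$ are integrable.

The matrix Szeg\H o theorem \cite{WM} states that if a matrix density $h$ and
$\log\det h$ are integrable, then its block Toeplitz determinants satisfy
$N^{-1}\log D_N(h)\to\frac1{2\pi}\ip\log\det h\,d\lambda$. Hence
\[
J_M=\frac1{2\pi T}\ip\log\frac{\det(f_M+g_M)}{\det g_M}\,d\lambda ,
\]
and $J_M\uparrow J(F,G)$ by monotone convergence. This gives the first inequality.
For the second, use $S_L(F,G)\ge I_L(sF,G)/s$ and let $s\downarrow0$.
\end{proof}

For a regular $q$, let $\mathcal H_L$ be the closed span of $e^{itx}$, $0\le t\le L$,
in $L_2(q)$. It is also the closure of $\{\hat\phi:\phi\in L_2[0,L]\}$. For a closed
subspace $\mathcal V$ with an orthonormal basis $\theta_j$ put
$K_{\mathcal V}=\sum|\theta_j|^2$, and write $K_L=K_L^q$ for $\mathcal V=\mathcal H_L$.
Then $S_L([p],[q])=\int pK_L\,dx$.

Let $\mathcal P_n$ be the space of polynomials of degree less than $n$ in
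$\zeta=e^{ihx}$, where $h=L/n$. As $n$ runs through the powers of two, these spaces
increase and $K_{\mathcal P_n}\uparrow K_L$.

Denote by $P_y(x)=y/(\pi(x^2+y^2))$ the Poisson kernel and by $P_yv$ the convolution
with it. We need two forms of Jensen's inequality. First, if $\theta$ is a
polynomial in $\zeta$, then
$\log|\theta(x+iy)|^2+P_y\log q\le P_y\log(|\theta|^2q)\le\log P_y(|\theta|^2q)$. Thus
\begin{equation}\label{point}
|\theta(x+iy)|^2\le\frac1{\pi y}\,e^{-P_y\log q(x)}\,\|\theta\|^2_{L_2(q)},\qquad y>0 .
\end{equation}
Second, let $\dim\mathcal V<\infty$, let $v>0$ be bounded, and let $v_{\mathcal V}$ be
the compression to $\mathcal V$ of multiplication by $v$. Computing in an eigenbasis
of $v_{\mathcal V}$, we get
\begin{equation}\label{jensen}
\int(\log v)\,K_{\mathcal V}\,q\,dx\le\log\det v_{\mathcal V}.
\end{equation}

For $a\in L_2(\R)$ and $V\subset\D$ put
$\|a\|_{G,V}^2=\sup_{0\ne\phi\in V}|\langle\phi,a\rangle|^2/G(\phi)$. By \eqref{pulse},
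\begin{equation}\label{trace}
S(F,G;V)=\sum_{m,j}\|a_m(\cdot-jT)\|_{G,V}^2 .
\end{equation}

\begin{lema}\label{kern}
Let $q$ be regular and let $F$ be a periodic form with mean spectral density $p$.
Then
\[
K_L(x)\le3L\,e^{-P_{1/L}\log q(x)},\qquad S_L(F,[q])\le\int pK_{L+T}\,dx .
\]
\end{lema}

\begin{proof}
Let $\theta\in\mathcal P_n$. Reflecting zeros, which does not change $|\theta|$ on
$\R$, we may assume that it has no zeros with $|\zeta|<1$. For $|\zeta|=1\le|c|$ and
$0<s<1$ we have $|\zeta-c|\le|s\zeta-c|/s$. With $s=e^{-1/n}$ this gives
$|\theta(x)|\le e|\theta(x+i/L)|$. Now \eqref{point} yields the first bound.

For the second, let $0\le s\le T$. The form $[q]$ is translation invariant, so by
\eqref{trace}
\[
S_L(F,[q])\le\sum_{m,j}\|a_m(\cdot-jT-s)\|^2_{[q],L_2[0,L+T]}
=\sum_lF(\phi_l(\cdot+s)),
\]
where $\phi_l$ is a $[q]$-orthonormal system with dense span in $L_2[0,L+T]$. Average
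over $s$ and use \eqref{mean}.
\end{proof}

\begin{defn}
The class $\U$ consists of the integrable functions $u\ge0$ such that
\begin{equation}\label{classU}
|s|\,\hat u(s)=2\pi\int\bigl(e^{ist-|s|}-e^{-2|s|}\bigr)\,d\mu(t),\qquad s\in\R,
\end{equation}
for a measure $\mu\ge0$ with $\int\log(2+|t|)\,d\mu(t)<\infty$.
\end{defn}

The class $\U$ is a convex cone. Its elements are bounded, because $\hat u$ is
integrable. The choice $\mu=\delta_0$ gives the strictly positive function
$u_*(x)=\log\frac{x^2+4}{x^2+1}$.

\begin{lema}\label{key}
If $q$ is regular and $u\in\U$, then for every $L>0$
\[
\int uK_Lq\,dx\le\frac L{2\pi}\int u\,dx
+\int\log\frac{(3+2|t|)^2\,\|q\|_{L_1}}{2\pi\,e^{P_2\log q(0)}}\,d\mu(t).
\]
\end{lema}

The last term does not depend on $L$. This leads to a general sufficient condition.

\begin{thm}\label{suff}
Let \eqref{dom} hold and let $p$ be the mean spectral density of $F$. Suppose that
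there are $u\in\U$, an integrable $w\ge0$ and a constant $C$ such that, with
$B=\{w>0\}$,
\begin{itemize}
\item[(i)] $p\le uq$ outside $B$, and $\int_Bp/w\,dx<\infty$;
\item[(ii)] $\int\log^+(w/q)\,dx<\infty$;
\item[(iii)] $P_y\log\max(q,\delta w)\ge\log(\delta w)-C$ on $B$ for all
$\delta,y\in(0,1]$.
\end{itemize}
Then $J(F,G)<\infty$, and formulas \eqref{P} and \eqref{W} hold.
\end{thm}

Lemma \ref{key} and Theorem \ref{suff} are proved in the Appendix.

\section{Spectral formulas under a bound for the signal-to-noise ratio}\label{s3}

\subsection{Envelopes and Beurling--Malliavin majorants}

\begin{defn}
An envelope is a function $\rho$ equal to $\rho_k\ge0$ for $k\le|x|<k+1$, where
$\sum_{k\ge0}\rho_k<\infty$. The class $\mathcal C_\rho$ consists of all pairs of
periodic forms $(F,G)$ for which there is a regular $q$ with $G\ge[q]$ and
$p\le\rho q$ outside a bounded interval. Here $p$ is the mean spectral density of $F$.
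\end{defn}

Since $P_1\ge1/(2\pi)$ on $[-1,1]$, every envelope satisfies
\begin{equation}\label{cell}
P_1\rho\ge\frac\rho{2\pi},\qquad P_1(x^2\rho)\ge c\,(1+x^2)\rho
\end{equation}
with an absolute constant $c>0$.

The next lemma is a version of a standard construction \cite{Koosis}.

\begin{lema}\label{atom}
Let $\Omega$ be real with $\int|\Omega|/(1+x^2)\,dx<\infty$, and put
$v(x+iy)=a|y|+P_{|y|}\Omega(x)$. Suppose that the distributional Laplacian of $v$ is
the measure $2\pi\nu(x)\,dx$ on the real axis, where $\nu\ge1$ is locally integrable.
Define $t_j$, $j\in\Z$, by $\int_0^{t_j}\nu\,dx=j+\frac12$. Then there is an entire
function $\Phi$ of exponential type whose zeros are simple, are the points $t_j$, and
such that
\[
\bigl|\log|\Phi(x+i)|-P_1\Omega(x)\bigr|\le C\log(2+|x|).
\]
If $\Omega$ is even, then $|\Phi(x+i)|$ is even.
\end{lema}

\begin{lema}\label{alt}
Let $\rho$ be an envelope.

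a) If \eqref{BM} holds, then $\rho\le u$ for some $u\in\U$.

b) If \eqref{BM} fails, then there are a regular, even, positive and continuous
density $q\le C/(1+x^2)$, a number $L_0$, and real points $t_j$ such that
\[
K_{L_0}^q(x)\,q(x)\ge\sum_jP_1(x-t_j),\qquad\sum_j\rho(t_j)=\infty .
\]
\end{lema}

Both lemmas are proved in the Appendix.

\subsection{The criterion in the class $\mathcal C_\rho$}

\begin{thm}\label{main}
Let $\rho$ be an envelope.

a) If \eqref{BM} holds, then $J(F,G)<\infty$ and formulas \eqref{P} and \eqref{W} hold
for every pair $(F,G)\in\mathcal C_\rho$.

b) If \eqref{BM} fails, then for every increasing function $\Gamma$ there are even
densities $p$ and $q_\infty$, with $q_\infty$ regular and $p\le\rho q_\infty$
everywhere, such that the pair $F=[p]$, $G=[q_\infty]$ has the following properties.
The right-hand sides of \eqref{P} and \eqref{W} are finite. The numbers $I_L(F,G)$
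and $\mathcal E_L$ are finite for all $L$, and both exceed $\Gamma(L)$ for all large
$L$.

Thus each of the two formulas holds throughout $\mathcal C_\rho$ if and only if
\eqref{BM} holds.
\end{thm}

\begin{proof}
a) Take $u\ge\rho$ from Lemma \ref{alt}. Choose Lebesgue points $\alpha<\beta$ of
$|\log q|$ such that $p\le\rho q$ outside $[\alpha,\beta]$, and let $w$ be the
indicator of $[\alpha,\beta]$. Conditions (i) and (ii) of Theorem \ref{suff} are
clear. For $x\in[\alpha,\beta]$ and $t>\beta$ we have $P_y(x-t)\le P_y(\beta-t)$, and
similarly for $t<\alpha$. Hence
\[
P_y\log\max(q,\delta w)(x)\ge\log\delta-P_y|\log q|(\alpha)-P_y|\log q|(\beta).
\]
The last two terms are bounded for $0<y\le1$. This is (iii), and Theorem \ref{suff}
applies.

Part b) is proved in the Appendix.
\end{proof}

The Beurling--Malliavin theorem \cite{BM,MNH} states that if $\Omega\ge0$ is Lipschitz
and $\int\Omega/(1+x^2)\,dx<\infty$, then $|\hat\phi|\le e^{-\Omega}$ for some nonzero
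$\phi\in\D$. It turns Theorem \ref{main} into explicit conditions.

\begin{cor}
Let $\rho$ be an envelope. Formulas \eqref{P} and \eqref{W} hold throughout
$\mathcal C_\rho$ if $x^2\rho(x)$ has a Lipschitz majorant $\Omega$ with
$\int\Omega/(1+x^2)\,dx<\infty$. In particular, they hold if $\rho_k$ is
nonincreasing.
\end{cor}

\begin{proof}
Only the last statement needs an argument. Here $\sum_j2^j\rho(2^j)<\infty$.
Interpolate linearly the values $4^{j+1}\rho(2^{j-1})$ at the points $\pm2^j$,
$j\ge1$, and add a constant. This gives a suitable $\Omega$.
\end{proof}

\begin{remark}
Let $0<\gamma<1$, let $\rho_k=k^{-\gamma}$ when $k$ is a power of two, and let
$\rho_k=0$ otherwise. By Cartan's minimum modulus estimate \cite[Chapter I]{Levin}, a
nonzero entire function of exponential type has maximum modulus at least
$e^{-Ck\log k}$ on $[k,k+1]$, $k\ge2$. So \eqref{BM} fails for this envelope. By
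Theorem \ref{main} b), formula \eqref{conj} is false even for real processes with a
regular noise, a bounded integrable ratio $p/q$, and finite information on all
intervals.
\end{remark}

\begin{remark}\label{rem:det}
Regularity cannot simply be omitted. For $q=e^{-x^2}$ we have $\mathcal H_L=L_2(q)$ for
all $L>0$. Hence $I_L([p],[q])=\infty$ for every nonzero density $p\le\rho q$.
\end{remark}

\section{Spectral formulas for a known noise and signals of finite power}\label{s4}

We now fix the noise and constrain only a weighted power of the signal, as is done in
the semi-uncertain problem of \cite{LM}.

\begin{thm}\label{power}
Let $q$ be regular, $m>1/2$, and $w(x)=(1+x^2)^{-m}$.

a) Suppose that $\int\log^+(cw/q)\,dx<\infty$ for some $c>0$. Then \eqref{P} and
\eqref{W} hold, with finite limits, whenever $G\ge[q]$ and the mean spectral density
of $F$ satisfies $\int p/w\,dx<\infty$.

b) Otherwise there is a density $p$ with $\int p/w\,dx<\infty$ such that
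$J([p],[q])<\infty$ and $\limsup_{L\to\infty}I_L([p],[q])/L=\infty$.
\end{thm}

\begin{proof}
a) For $y\le1$ we have $P_y\log w(x)=-m\log(x^2+(1+y)^2)\ge\log w(x)-m\log4$. Apply
Theorem \ref{suff} with $u=0$ and the weight $cw$.

b) The function $\log(2^{-n}w/q)$ is locally integrable and has infinite integral over
the set where it exceeds $1$. Choose a bounded part $B_n$ of this set on which the
integral equals $n$. Then $|B_n|\le n$. The density $p_n=2^{-n}w\mathbf 1_{B_n}$
satisfies $\int p_n/w\,dx\le n2^{-n}$ and $J([p_n],[q])\ge n/(2\pi)$. By Lemma
\ref{lower} there are $L_n\ge n$ and a finite dimensional $V_n\subset L_2[0,L_n]$ with
\[
I([p_n],[q];V_n)>nL_n/7 .
\]

Approximate the measure $(p_n/w)\,dx$ weakly by measures $(\tilde p/w)\,dx$ of the same
mass, carried by subsets $B$ of a fixed interval with $|B|\to0$. The displayed
inequality eventually holds for $\tilde p$. On the other hand,
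\[
\int\log(1+\tilde p/q)\,dx\le|B|\log\bigl(1+\|\tilde p\|_{L_1}/|B|\bigr)
+\int_B|\log q|\,dx\to0 .
\]
Choose such a $\tilde p_n$ with $J([\tilde p_n],[q])\le2^{-n}$, and put
$p=\sum_n\tilde p_n$.
\end{proof}

\begin{remark}
Let $d=m=1$ and let $\eta$ be a Brownian motion, so that
$q=|1-e^{iTx}|^2/(2\pi x^2)$. For every $c$, the zeros $2\pi k/T$ make the integral in
a) diverge. Since $(1-e^{iTz})/z$ is outer, Lemma \ref{kern} gives
$K_L\le C_L(1+x^2)$. So the signal in b) carries finite information on every
interval. In the model of \cite{LM}, formula \eqref{P} can therefore fail even for a
Brownian noise.
\end{remark}

\section*{Appendix}

\emph{\textbf{Proof of Lemma \ref{key}.}}

Take $n\ge2$ with $h=L/n\le1$. Put $b=1-e^{-2h}\zeta$ and $b_t=1-e^{-h-iht}\zeta$.
The periodization of $u$ has the coefficient $\frac h{2\pi}\hat u(kh)$ at
$\zeta^{-k}$. The function $\log|b/b_t|^2$ has mean zero, and for $k\ne0$ its
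coefficient at $\zeta^{-k}$ is $(e^{ikht-h|k|}-e^{-2h|k|})/|k|$. By \eqref{classU},
almost everywhere
\[
u(x)\le\sum_ku\Bigl(x+\frac{2\pi k}h\Bigr)
=\frac h{2\pi}\int u\,dx+\int\log|b/b_t|^2\,d\mu(t).
\]
Integrate against $K_{\mathcal P_n}q$, which has total mass $n$, and apply
\eqref{jensen}:
\begin{equation}\label{k1}
\int uK_{\mathcal P_n}q\,dx\le\frac L{2\pi}\int u\,dx
+\int\log\det\bigl(|b/b_t|^2\bigr)_{\mathcal P_n}\,d\mu(t).
\end{equation}

The two bases
\[
(b_t,b_t\zeta,\dots,b_t\zeta^{n-2},\zeta^{n-1}),\qquad
(b,b\zeta,\dots,b\zeta^{n-2},\zeta^{n-1})
\]
of $\mathcal P_n$ come from the monomials by unitriangular matrices. So they have the
same Gram determinant in $L_2(q)$. Multiplication by $b/b_t$ takes the first $n-1$
vectors of the first basis to those of the second. Let $\mathcal W$ be the span of the
latter $n-1$ vectors. Then
\[
\det\bigl(|b/b_t|^2\bigr)_{\mathcal P_n}
=\frac{\dist^2(\zeta^{n-1}b/b_t,\mathcal W)}{\dist^2(\zeta^{n-1},\mathcal W)} .
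\]

We have $|b-b_t|\le h(1+|t|)$ and $|b_t|\ge h/2$. Hence the numerator is at most
$(3+2|t|)^2\|q\|_{L_1}$.

If $\theta\in\zeta^{n-1}+\mathcal W$, then on the real axis
$\zeta^{n-1}\bar\theta=1+(\zeta-e^{-2h})\Pi(\zeta)$ with a polynomial $\Pi$. The
right-hand side equals $1$ at the point $x=2i$. By \eqref{point} the denominator is at
least $2\pi e^{P_2\log q(0)}$.

Insert these bounds in \eqref{k1} and let $n\to\infty$ through the powers of two.
\qed

\bigskip
\emph{\textbf{Proof of Theorem \ref{suff}.}}

\emph{Step 1: formula \eqref{P} when $p\le uq$ everywhere.}
Apply the second inequality of Lemma \ref{lower} to the pair $[uq-p]$, $[q]$, and
subtract it from the bound of Lemma \ref{key}. This gives
\begin{equation}\label{t1}
\limsup_{L\to\infty}\frac1L\int pK_L\,dx\le\frac1{2\pi}\int\frac pq\,dx<\infty .
\end{equation}

Put $\sigma_G(V)=\sum_m\|a_m\|^2_{G,V}$. Since the functions $\hat\phi$, $\phi\in\D$,
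are dense in $L_2(q)$,
\[
\sigma_G(\D)\le\sigma_{[q]}(\D)=\frac1{4\pi^2}\sum_m\int\frac{|\hat a_m|^2}q\,dx
=\frac T{2\pi}\int\frac pq\,dx .
\]
By \eqref{trace} and periodicity,
\[
S_{NT}(F,G)=\sum_{j\in\Z}\sigma_G\bigl(L_2[-jT,(N-j)T]\bigr).
\]
The terms increase to $\sigma_G(\D)$ as $j$ and $N-j$ tend to infinity. So those with
$0\le j<N$ add up to $N\sigma_G(\D)+o(N)$. The same is true with $[q]$ in place of $G$.

For $[q]$ the whole sum is at most $N\sigma_{[q]}(\D)+o(N)$, by Lemma \ref{kern} and
\eqref{t1}. Hence its remaining terms add up to $o(N)$. As
$\sigma_G\le\sigma_{[q]}$, the remaining terms for $G$ also add up to $o(N)$. Therefore
\[
S_{NT}(F,G)=N\sigma_G(\D)+o(N).
\]
Keeping only the terms $0\le j<N$, we get in the same way
$S(F,G;V_N^M)\ge N\sigma_G(\D^M)-o(N)$. Now \eqref{inter} and Lemma \ref{lower} give
\[
\limsup_{N\to\infty}\frac{I_{NT}(F,G)}{NT}
\le J_M+\frac{\sigma_G(\D)-\sigma_G(\D^M)}T .
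\]
The last term tends to zero as $M\to\infty$. Since $I_L$ increases with $L$, Lemma
\ref{lower} now yields \eqref{P}. The limit is finite because $I\le S$.

\emph{Step 2: formula \eqref{P} in general.}
For $R\ge1$ let $B_R=\{p>R(u+u_*)q\}$. These sets lie in $B$ and decrease to a null
set. Split each $\hat a_m$ into its parts outside $B_R$ and on $B_R$. By \eqref{pulse}
this defines periodic forms $F'$ and $F''$, with mean spectral densities
$p\mathbf 1_{\R\setminus B_R}$ and $p\mathbf 1_{B_R}$. Step 1 applies to $F'$.

Let $q_\delta=\max(q,\delta w)$, which is regular. By (iii) and Lemma \ref{kern},
$K_L^{q_\delta}\le C_1L/(\delta w)$ on $B$ for $L\ge1$. Apply \eqref{jensen} in
$L_2(q_\delta)$ with $v=q/q_\delta$. Since $q_\delta=\delta w$ wherever $q_\delta>q$,
\[
I_L([q_\delta-q],[q])\le\int\log\frac{q_\delta}q\,K_L^{q_\delta}q_\delta\,dx
\le C_1L\int\log^+\frac{\delta w}q\,dx .
\]
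Together with \eqref{chain} and Lemma \ref{kern}, this gives
\[
\gamma_R:=\limsup_{L\to\infty}\frac{I_L(F'',G)}L
\le\frac{C_1}\delta\int_{B_R}\frac pw\,dx+C_1\int\log^+\frac{\delta w}q\,dx .
\]
Let $R\to\infty$ and then $\delta\to0$. By (i) and (ii), $\gamma_R\to0$. Also
$J(F'',G)\le\gamma_R$ by Lemma \ref{lower}.

For $\varepsilon>0$ we have $F\le(1+\varepsilon)F'+(1+\varepsilon^{-1})F''$, and the
same with $F$ and $F'$ interchanged. By Lemma \ref{lower}, $J$ inherits monotonicity
and \eqref{sub} from $I$. Hence
\begin{align*}
\limsup_{L\to\infty}\frac{I_L(F,G)}L
&\le(1+\varepsilon)J(F',G)+(1+\varepsilon^{-1})\gamma_R\\
&\le(1+\varepsilon)^2J(F,G)+(2+\varepsilon)(1+\varepsilon^{-1})\gamma_R .
\end{align*}
The first line is finite, so $J(F,G)<\infty$ by Lemma \ref{lower}. Letting
$R\to\infty$ and then $\varepsilon\to0$ proves \eqref{P}.

\emph{Step 3: formula \eqref{W}.}
The hypotheses also hold for $sF$, $s>0$. So the concave functions
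$s\mapsto I_L(sF,G)/L$ converge to the finite function $J(sF,G)$. The limit is
differentiable, and its derivative at $s=1$ is the right-hand side of \eqref{W}. By
concavity, the derivatives at $s=1$ converge as well.

These derivatives equal $L^{-1}\Tr[r_L(1+r_L)^{-1}]$, where $r_L$ is the operator of
$F$ in the inner product $G$ on $L_2[0,L]$. The operator $r_L(1+r_L)^{-1}$ represents
the infimum that defines $\Delta$, with $\psi$ restricted to $L_2[0,L]$. Its trace is
therefore at least $\mathcal E_L$. This proves the upper bound in \eqref{W}.

For the lower bound, minimize separately at each $\lambda$. This gives $\Delta\ge H$,
where $H$ is the periodic form whose density is
\[
\phi\mapsto\inf_{\psi\in L_2[0,T)}\bigl\{\langle f(\lambda)(\phi-\psi),\phi-\psi\rangle
+\langle g(\lambda)\psi,\psi\rangle\bigr\}.
\]
In the inner product $g(\lambda)$ this density has the operator
$r(\lambda)(1+r(\lambda))^{-1}$. Apply the second inequality of Lemma \ref{lower} to
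$H$ and $G$.
\qed

\bigskip
\emph{\textbf{Proof of Lemma \ref{atom}.}}

Let $n(t)=\int_0^t\nu\,dx$, and let $e(t)$ be the integer nearest to $n(t)$ minus
$n(t)$. Put
\[
v_1(z)=\int\operatorname{Re}\Bigl(\frac1{z-t}+\frac t{1+t^2}\Bigr)e(t)\,dt .
\]
For $|t|\ge2|z|+2$ the kernel is $O((1+|z|)/t^2)$. On the remaining interval we
estimate its two terms separately. As $|e|\le1/2$, this gives
\[
|v_1(z)|\le C\log(2+|z|)+C\log^+(1/|y|),\qquad z=x+iy .
\]
Since $\operatorname{Re}(z-t)^{-1}=\partial_x\log|z-t|$, the Laplacian of $v_1$ is the
measure $2\pi\,de$ on the real axis. So the Laplacian of $v+v_1$ is
$2\pi\sum_j\delta_{t_j}$. Hence $v+v_1=\log|\Phi|$ off the real axis, for an entire
function $\Phi$ with these zeros. The estimate on the line $y=1$ follows. If $\Omega$
is even, then $e$ is odd and $v_1$ is even in $x$.

For $R\ge1$ and $0<y\le R$,
\[
\int_{-R}^RP_y|\Omega|\,dx\le2\pi R\,P_{R+y}|\Omega|(0)\le CR^2 .
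\]
So the area integral of $|v|+|v_1|$ over $|z|\le R$ is $O(R^3)$. The mean value
inequality for $\log|\Phi|$ shows that $\Phi$ has exponential type.
\qed

\bigskip
\emph{\textbf{Proof of Lemma \ref{alt}.}}

For a smooth integrable $u\ge0$, let
$\tilde u(x)=\frac1\pi\,\mathrm{p.v.}\int\frac{u(t)}{x-t}\,dt$ be its Hilbert transform.
It is smooth, and $\tilde u'=\Lambda u$ as distributions, where $\Lambda$ is the Fourier
multiplier $|s|$. Consider the condition
\begin{itemize}
\item[(M)] there is a smooth integrable $u\ge\rho$ such that $(1+x^2)\tilde u'$ is
bounded below.
\end{itemize}

\emph{Step 1: two facts about $\tilde u$.}
We claim that $(1+x^2)\tilde u'$ is bounded below if and only if $((1+x^2)\tilde u)'$
is, and that then $\tilde u=O(1/|x|)$ at infinity. By Kolmogorov's weak type
inequality, each of the intervals $\pm[R,2R]$ contains a point where
$|\tilde u|\le C/R$. Assume either lower bound, and compare $x$ with such points on both
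sides of it. This gives $\tilde u(x)=O(1/|x|)$. The two expressions differ by
$2x\tilde u$, which proves the claim.

Next put $\Omega=(1+x^2)u$. Then $P_y\Omega(x)$ is the real part of
\[
\frac1{\pi i}\int\frac{1+tz}{t-z}\,u(t)\,dt
=\frac z{\pi i}\int u\,dt+\frac{1+z^2}{\pi i}\int\frac{u(t)}{t-z}\,dt .
\]
The Cauchy--Riemann equations give
\begin{equation}\label{CR}
-\partial_yP_y\Omega\big|_{y=0}=\bigl((1+x^2)\tilde u\bigr)'-\frac1\pi\int u\,dt .
\end{equation}

\emph{Step 2: \eqref{BM} implies} (M).
Let $\phi$ be as in \eqref{BM}. By Akhiezer's factorization theorem
\cite[Appendix V]{Levin}, $|\hat\phi|=|\Phi|$ on $\R$, where $\Phi$ is entire of
exponential type and has no zeros in the open upper half-plane. After multiplication by
some $e^{icz}$, $c\in\R$, it is outer there.

Its nonzero zeros $z_k$ satisfy $\sum|\operatorname{Im}(1/z_k)|<\infty$, and
$\operatorname{Im}(z-z_k)^{-1}<0$ for $y>0$. So the Hadamard factorization shows that
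$\partial_y\log|\Phi|=-\operatorname{Im}(\Phi'/\Phi)$ is bounded below for $y>0$.

Put $\Omega(x)=-\log|\Phi(x+i)|$ and $u=\Omega/(1+x^2)$. Then $u$ is smooth and
integrable. Also $\Omega\ge P_1(x^2\rho)$, so $u\ge c\rho$ by \eqref{cell}. The left-hand
side of \eqref{CR} is bounded below. By Step 1, $u/c$ satisfies (M).

\emph{Step 3:} (M) \emph{implies \eqref{BM}.}
Let $\Omega=(1+x^2)u$. By Step 1, for a large $a$ the function $a|y|-P_{|y|}\Omega$ has
$y$-derivative at least $\pi$ at $y=0+$. So Lemma \ref{atom} applies to $-\Omega$. With
\eqref{cell} it gives
\[
|\Phi(x+i)|\le(2+|x|)^Ce^{-c(1+x^2)\rho(x)} .
\]
The function $\Phi(z+i)$ has infinitely many zeros, none of them real. Divide out enough
of them, raise the result to an integer power at least $1/c$, and multiply by a small
constant. We obtain a square integrable entire function of exponential type bounded by
$e^{-x^2\rho}$. The Paley--Wiener theorem gives \eqref{BM}.

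\emph{Step 4: proof of a).}
By Step 2 there is a $u$ as in (M). For a suitable $C$, the measure $\mu$ defined by
$2\pi\,d\mu=(\tilde u'+C/(1+x^2))\,dx$ is nonnegative. Since $\tilde u=O(1/|x|)$, it has
total mass $C/2$, and $\mu\{|x|>R\}=O(1/R)$. Taking Fourier transforms, we get
\[
|s|\hat u(s)=2\pi\int\bigl(e^{ist}-e^{-|s|}\bigr)\,d\mu(t).
\]
Hence $2\pi P_1u\in\U$. This function majorizes $\rho$ by \eqref{cell}.

\emph{Step 5: duality.}
From now on \eqref{BM} fails, so (M) fails by Step 3. Consider pairs $(a,\psi)$ with
$a\ge0$ and $0\le\psi\in C_c^\infty(\R)$, and put
$|(a,\psi)|=a+\int\psi/(1+x^2)\,dx$. We claim that there is no constant $C$ such that
\begin{equation}\label{dual}
\int\rho\,(a-\Lambda\psi)\,dx\le C|(a,\psi)|\quad\text{whenever }a-\Lambda\psi\ge0 .
\end{equation}

Suppose that there is. For a real continuous function $\chi$ on $\R\cup\{\infty\}$ put
\[
\mathcal N(\chi)=\inf\Bigl\{C|(a,\psi)|-\int\rho\,(a-\Lambda\psi-\chi)\,dx:\
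a-\Lambda\psi\ge\chi\Bigr\}.
\]
This functional is subadditive, positively homogeneous and less than $+\infty$. By
\eqref{dual}, $\mathcal N(0)=0$, so it is finite. The Hahn--Banach theorem gives a linear
functional $\ell\le\mathcal N$.

For $\chi\le0$ the pair $(0,0)$ gives $\ell(\chi)\le\int\rho\chi\,dx$. So $\ell$ is a finite
positive measure, and its restriction $m$ to $\R$ satisfies $dm\ge\rho\,dx$. The function
$\chi=-\Lambda\psi$ vanishes at infinity, and the pair $(0,\psi)$ gives
\[
\int\Lambda\psi\,dm\ge-C\int\frac{\psi}{1+x^2}\,dx .
\]
Using smooth cutoffs, we may take $\psi=P_1(x_0-\cdot)$. Then the inequality says that
$\Lambda P_1m(x_0)\ge-2C/(4+x_0^2)$. By \eqref{cell}, $u=2\pi P_1m$ satisfies (M). This
contradiction proves the claim.

\emph{Step 6: the density $q$.}
By the claim, there are pairs with
\[
a_k-\Lambda\psi_k\ge0,\qquad|(a_k,\psi_k)|\le2^{-k},\qquad
\int\rho\,(a_k-\Lambda\psi_k)\,dx=1 .
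\]
Since $\rho$ is even, we may take $\psi_k$ even. Put $\Omega=\sum\psi_k$ and
$a=\pi+\sum a_k$. The Laplacian of $a_k|y|+P_{|y|}\psi_k$ is
$2(a_k-\Lambda\psi_k)\,dx$, and the series of these functions converges in
$L_{1,\mathrm{loc}}$ of the plane. So Lemma \ref{atom} applies with
\[
\nu=1+\frac1\pi\sum_k(a_k-\Lambda\psi_k),\qquad\int\rho\nu\,dx=\infty .
\]
The number of points $t_j$ in an interval differs from the integral of $\nu$ over it by
at most one. As $\rho$ is integrable, $\sum_j\rho(t_j)=\infty$.

Put $E(z)=(z+i)^n\Phi(z+i)$ and $q=1/|E|^2$. This density is even, positive and
continuous. Since $\Omega\ge0$, we have $q\le C/(1+x^2)$ if the integer $n$ is large
enough. It is regular, because $|\log q|\le2P_1\Omega+C\log(2+|x|)$.

\emph{Step 7: the kernel.}
Let $\sigma$ exceed the type of $E$. The function $\theta(z)=E(z)/(z+i-t_j)$ is entire and
belongs to $L_2(q)$. We show that it lies in the closed span of $e^{itx}$,
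$|t|\le2\sigma$.

Let $\varphi\in L_2(q)$ be orthogonal to these exponentials, and put $k=\bar\varphi q$.
Both $k$ and $\theta k$ are integrable, and $\hat k=0$ on $[-2\sigma,2\sigma]$. Writing
$(x-z)^{-1}$ as a Laplace integral, we get
\[
\Bigl|\int\frac{k(x)}{x-z}\,dx\Bigr|\le\|k\|_{L_1}\frac{e^{-2\sigma|y|}}{|y|},\qquad
y=\operatorname{Im}z\ne0 .
\]
The function
\[
\Psi(z)=\int\frac{\theta(x)-\theta(z)}{x-z}\,k(x)\,dx
\]
is entire of exponential type. It tends to zero along the four diagonal rays. By the
Phragm\'en--Lindel\"of theorem it vanishes identically. Hence
$z\int\theta k/(z-x)\,dx$ tends to zero along a diagonal ray. By dominated convergence
its limit is $\int\theta k\,dx$. So $\varphi$ is orthogonal to $\theta$, as required.

Thus $e^{2i\sigma x}E/(x+i-t_j)\in\mathcal H_{L_0}$ for all $j$, where $L_0=4\sigma$.
Division by $e^{2i\sigma x}E$ is an isometry of $L_2(q)$ onto $L_2(\R)$. Number the points
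$t_j$ by the positive integers. The span of the fractions $1/(x+i-t_j)$ contains the
orthonormal Malmquist system
\[
\frac1{\sqrt\pi\,(x-t_j+i)}\prod_{l<j}\frac{x-t_l-i}{x-t_l+i}.
\]
The squared moduli of these functions are $P_1(x-t_j)$. This proves b).
\qed

\bigskip
\emph{\textbf{Proof of Theorem \ref{main} b).}}

Take $q$, $L_0$ and $t_j$ from Lemma \ref{alt} b), and put $p=\rho q$. This pair has
infinite information on $[0,L_0]$. We add nearly periodic noises. Each of them makes the
information finite on short records, and can be removed from longer ones by taking a
difference.

Fix $m\ge2$, and put $\ell=2^m$ and $s_k=2\pi k/\ell$. Let $\chi$ be smooth, equal to $1$
on $[0,\ell/2]$, and supported in $(-\ell/4,3\ell/4)$. For $\phi\in L_2[0,\ell/2]$,
expansion in a Fourier series of period $\ell$ gives
$\hat\phi(x)=\ell^{-1}\sum_k\hat\phi(s_k)\hat\chi(x-s_k)$. Put
$\|\phi\|_*^2=\sum_k|\hat\phi(s_k)|^2/(1+s_k^2)$. The rapid decay of $\hat\chi$ and
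$\hat\chi'$ implies
\[
|\hat\phi(x)|^2\le C_m(1+x^2)\|\phi\|_*^2,\qquad
\sum_k\frac{\sup_{|x-s_k|\le1}|\hat\phi'(x)|^2}{1+s_k^2}\le C_m\|\phi\|_*^2 .
\]
Define the even integrable density
\[
\kappa_m=\sum_k\frac{\mathbf 1_{[s_k-\delta_k,\,s_k+\delta_k]}}{2\delta_k(1+s_k^2)} .
\]
Here the numbers $\delta_k=\delta_{-k}\in(0,1)$ are so small that the intervals are
disjoint, $4C_m\delta_k^2\le1$, and $\delta_k\le q$ on the $k$th interval. The second
bound gives $\|\phi\|_*^2\le2[\kappa_m](\phi)+\frac12\|\phi\|_*^2$. Hence
\begin{equation}\label{mask}
|\hat\phi(x)|^2\le4C_m(1+x^2)\,[\kappa_m](\phi),\qquad\phi\in L_2[0,2^{m-1}].
\end{equation}
For $M\ge m$ the function $\tau_M(x)=1-e^{i2^Mx}$ vanishes at all the points $s_k$. So
$|\tau_M|^2\kappa_m\le4^Mq$.

Let $q_M=q+\sum_{m=2}^M\varepsilon_m\kappa_m$, with $\varepsilon_m>0$ to be chosen. Then
$|\tau_M|^2q_M\le C_M'q$. The map $\phi\mapsto\phi-\phi(\cdot-2^M)$ multiplies $\hat\phi$
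by $\tau_M$. With $L_M=L_0+2^M$ we therefore have
\[
S_{L_M}([p],[q_M])\ge\frac1{C_M'}\int\rho\,|\tau_M|^2K_{L_0}^q\,q\,dx
\ge\frac1{2\pi C_M'}\sum_j\rho(t_j)=\infty .
\]
Here we used that $|\tau_M|^2$ has integral at least $1$ over every unit interval. So
$I_{L_M}([p],[q_M])=\infty$ as well. Put $c=1+\sup\rho$. There is a finite dimensional
$V_M\subset L_2[0,L_M]$ with
\[
I([p],[q_M];V_M)>c\,\Gamma(L_{M+1}).
\]

This inequality survives perturbations of $q_M$ that are small in $L_1$. Choose
$\varepsilon_2,V_2,\varepsilon_3,V_3,\dots$ in turn, with the $\varepsilon_m$ so small that
$q_\infty=q+\sum_m\varepsilon_m\kappa_m$ is integrable and satisfies all these
inequalities. Then $q_\infty$ is even and regular, and $p\le\rho q_\infty$. So both
spectral integrals are finite. By monotonicity in $L$,
$I_L([p],[q_\infty])>c\,\Gamma(L)$ for all $L\ge L_2$.

By \eqref{mask}, $K_L^{q_\infty}\le C_L(1+x^2)$ for every $L$. Hence
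\[
S_L([p],[q_\infty])\le C_L\int\rho\,q\,(1+x^2)\,dx<\infty .
\]
Finally, $[p]\ge\Delta\ge[pq_\infty/(p+q_\infty)]\ge[p]/c$. Therefore
\[
\Gamma(L)<\frac1c\,I_L([p],[q_\infty])\le\mathcal E_L\le S_L([p],[q_\infty])<\infty
\]
for all large $L$. The upper bounds hold for every $L$.
\qed

\end{document}
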